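\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\bf Sum First: A Short Proof of the Unified Theorem\\ for Error Compensated SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorbunov, Kovalev, Makarenko and Richt\'arik (2020) obtained the rates of a large family of {\tt SGD} methods with compression, delays and variance reduction from one theorem. We give a short proof of that theorem, with no loss in the stepsize range or in the constants. It needs no Lyapunov function: a one-line lemma turns each recursion into a linear inequality between weighted sums, and these inequalities are added. The same lemma verifies the theorem's error hypothesis for compression and for delays, replacing several pages of nested sums. This yields a brief, complete proof that {\tt EC-LSVRG-DIANA} converges linearly. We also show by counterexamples that the printed statement needs two small repairs, which our statement includes: one constant lacks a factor, and averaging the iterates requires convexity.
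\end{abstract}

\section{Introduction}

Suppose that $n$ workers, the $i$-th of which holds a loss $f_i$, cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i .
\end{equation}

\noindent\textbf{Error feedback.} At iteration $k$, worker $i$ would like to contribute the step $\gamma g_i^k$, where $\gamma>0$ is a stepsize and $g_i^k$ is a gradient estimator. It contributes some other vector $v_i^k$ and remembers the difference:
\begin{equation}\label{eq:method}
x^{k+1}=x^k-\frac1n\sum_{i=1}^n v_i^k,\qquad e_i^{k+1}=e_i^k+\gamma g_i^k-v_i^k,\qquad e_i^0=0 .
\end{equation}
Compressed communication \cite{seide,scj} and delayed updates both have this form \cite{sk}. Write $g^k$ and $e^k$ for the averages of $g_i^k$ and $e_i^k$ over the workers. Whatever the vectors $v_i^k$ are, the \emph{virtual iterates} $\tx^k=x^k-e^k$ of \cite{mania,scj} satisfy
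\begin{equation}\label{eq:virtual}
\tx^{k+1}=\tx^k-\gamma g^k,\qquad \tx^0=x^0 .
\end{equation}

\noindent\textbf{The unified theorem.} Gorbunov et al.\ \cite[Theorem 3.1]{gkmr} bound the suboptimality of every method \eqref{eq:method} that satisfies a parametric assumption. They combine the descent lemma of Stich and Karimireddy \cite{sk} with the treatment of variance reduction in \cite{ghr}. The proof establishes a one-step inequality for a three-term Lyapunov function and telescopes it. To apply the theorem one must also verify a hypothesis on the errors $e^k$. This is the longest part of their general argument (Lemmas G.1 and H.1 there), and it is done by unrolling recursions into double and triple sums.

\medskip\noindent\textbf{Later analyses.} The theorem reappears in the thesis \cite{thesis}. Danilova and Gorbunov \cite{dg} follow the same route for absolute compressors and a single variance sequence. Qian et al.\ \cite{qian} analyze particular methods by adding the errors to the Lyapunov function. Berg Thomsen et al.\ \cite{btd} find optimal Lyapunov functions for particular methods with exact gradients. The last two approaches use a one-step recursion for the errors, whereas the unified theorem assumes only a cumulative bound. We know of no earlier proof of the full theorem that is simpler than the original.

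\section{Summary of Contributions}

\textbf{$\diamond$ A proof with one tool.} We sum over the iterations first and combine the hypotheses afterwards. Let $\Sm$ denote the weighted sum of expectations defined in \eqref{eq:S}, and let $r_k=f(x^k)-f(x^*)$, where $x^*$ solves \eqref{eq:problem}. Every method \eqref{eq:method} with unbiased $g^k$ satisfies, for \emph{every} stepsize,
\begin{equation}\label{eq:master}
\Sm[r_k]\le \frac{\|x^0-x^*\|^2}{\gamma}+\gamma\,\Sm\big[\|g^k\|^2\big]+3L\,\Sm\big[\|e^k\|^2\big].
\end{equation}
Up to initial and noise terms, the hypotheses bound the second summand by $\frac12\Sm[r_k]$ and the third by $\frac14\Sm[r_k]$. The remaining quarter gives the theorem. The whole proof is in Appendix~\ref{sec:proof}, and it does not depend on the later appendices.

\medskip\noindent\textbf{$\diamond$ No nested sums.} Since the variance sequences are eliminated separately from the distance to the solution, the same computation also controls the errors (Appendix~\ref{sec:errors}). The main proof is therefore not shortened at the expense of the applications. Indeed, the saving is largest there; see Table~\ref{tbl:compare}. Appendix~\ref{sec:special} completes the path to the linear rate of {\tt EC-LSVRG-DIANA}.

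\medskip\noindent\textbf{$\diamond$ Two necessary repairs.} Read literally, the statement in \cite{gkmr} is false, for two independent reasons. We describe them after Theorem~\ref{thm:main} and give counterexamples in Appendix~\ref{sec:counter}.

\medskip\noindent\textbf{$\diamond$ What is borrowed.} The framework and the rates belong to \cite{gkmr}. Inequality \eqref{eq:geom} is implicit in \cite{scj,sk}; we only shorten its derivation. Closing a loop of bounds between exponentially weighted norms is the small-gain argument of control theory, which Nedi\'c et al.\ \cite{nos} applied to distributed optimization with weighted maxima in place of sums. Unweighted versions of Lemma~\ref{lem:sum} are standard, see for example \cite[Lemma 6]{xkk}, and recursions are also summed before being combined in \cite{bells}. Our observation is that this one lemma, with the weights already present in the theorem, handles every recursion in the theory.

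\begin{table}[h]
\centering\small
\caption{The original argument and the present one.}\label{tbl:compare}
\medskip
\begin{tabular}{|l|l|l|}
\hline
\bf Task & \bf In \cite{gkmr} & \bf Here\\
\hline
Cross term $\langle\nabla f(x^k),e^k\rangle$ & Young's inequality, then a bound on $\|\nabla f\|^2$ & smoothness at $x^k-2e^k$\\
\hline
Distance and variances & joint Lyapunov inequality, then telescoping & Lemma~\ref{lem:sum} for each\\
\hline
Error recursion & unrolled & Lemma~\ref{lem:sum}\\
\hline
Variances in the error bounds & unrolled into double and triple sums & \eqref{eq:gain}, reused\\
\hline
\end{tabular}
\end{table}

\section{Main Result}\label{sec:main}

We write $\EE_k$ for the expectation conditional on the history before iteration $k$. This is how conditioning on $x^k$ is used in \cite{gkmr}. As is implicit there, the initial data are deterministic and all expectations are finite. The three assumptions below are Assumptions 3.1, 3.2 and 3.4 of \cite{gkmr}.

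\begin{assumption}[$\mu$-strong quasi-convexity]\label{as:qc}
The function $f$ has a unique minimizer $x^*$, and for some $\mu\ge0$ and all $x\in\R^d$,
\begin{equation}\label{eq:qc}
\langle\nabla f(x),x-x^*\rangle\ge f(x)-f(x^*)+\frac\mu2\|x-x^*\|^2 .
\end{equation}
\end{assumption}

\begin{assumption}[$L$-smoothness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz.
\end{assumption}

We use smoothness of $f$ only through the following standard bound, which does not require convexity \cite[Lemma 1.2.3]{nesterov}:
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\qquad\text{for all }x,y\in\R^d .
\end{equation}
Taking $y=x^*$ and comparing with \eqref{eq:qc} shows that $\mu\le L$.

\begin{assumption}\label{as:key}
There are constants $A',B_1',B_2',C_1,C_2,G,D_1',D_2,D_3,F_1,F_2\ge0$ and $\rho_1,\rho_2\in[0,1]$, and random sequences $\sigma_{1,k}^2,\sigma_{2,k}^2\ge 0$, such that for all $k,K\ge0$,
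\begin{align}
\EE_k\, g^k&=\nabla f(x^k),\label{eq:unbiased}\\
\EE_k\|g^k\|^2&\le 2A'r_k+B_1'\sigma_{1,k}^2+B_2'\sigma_{2,k}^2+D_1',\label{eq:moment}\\
\EE_k\,\sigma_{1,k+1}^2&\le(1-\rho_1)\sigma_{1,k}^2+2C_1r_k+G\rho_1\sigma_{2,k}^2+D_2,\label{eq:sigma1}\\
\EE_k\,\sigma_{2,k+1}^2&\le(1-\rho_2)\sigma_{2,k}^2+2C_2r_k,\label{eq:sigma2}\\
3L\,\Sm\big[\|e^k\|^2\big]&\le\tfrac14\Sm[r_k]+F_1\sigma_{1,0}^2+F_2\sigma_{2,0}^2+\gamma D_3W_K .\label{eq:error}
\end{align}
Here $r_k=f(x^k)-f(x^*)$ and
\begin{equation}\label{eq:S}
\Sm[u_k]=\sum_{k=0}^K w_k\,\EE u_k,\qquad W_K=\Sm[1],\qquad w_k=(1-\eta)^{-(k+1)},\qquad \eta=\min\Big\{\frac{\gamma\mu}2,\frac{\rho_1}4,\frac{\rho_2}4\Big\}.
\end{equation}
\end{assumption}

The sequences $\sigma_{j,k}^2$ measure the noise that the method learns to remove, and $D_1',D_2,D_3$ measure the noise that stays.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:qc}--\ref{as:key} hold, and suppose that $M_1,M_2\ge0$ and $\gamma$ satisfy
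\begin{equation}\label{eq:M}
\tfrac34\rho_1M_1\ge B_1',\qquad \tfrac34\rho_2M_2\ge B_2'+G\rho_1M_1
\end{equation}
and $4\gamma(A'+C_1M_1+C_2M_2)\le1$. Put $T^0=\|x^0-x^*\|^2+M_1\gamma^2\sigma_{1,0}^2+M_2\gamma^2\sigma_{2,0}^2$ and
\[
R=\frac{4\big(T^0+\gamma F_1\sigma_{1,0}^2+\gamma F_2\sigma_{2,0}^2\big)}{\gamma},\qquad N=4\gamma\,(D_1'+M_1D_2+D_3).
\]
Then for all $K\ge0$,
\begin{equation}\label{eq:main}
\Sm[r_k]\le R+NW_K .
\end{equation}
Consequently,
\begin{equation}\label{eq:rates}
\EE\big[f(\bar x^K)-f(x^*)\big]\le
\begin{cases}(1-\eta)^{K+1}R+N&\text{if }\mu>0,\\[2pt] R/(K+1)+N&\text{if }\mu=0,\end{cases}
\end{equation}
where $\bar x^K$ equals $x^k$ with probability $w_k/W_K$, the index $k\le K$ being drawn independently of the run. If $f$ is convex, \eqref{eq:rates} also holds for the average $\bar x^K=W_K^{-1}\sum_{k=0}^Kw_kx^k$.
\end{theorem}

For $\rho_1,\rho_2>0$, the smallest solution of \eqref{eq:M} is
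\begin{equation}\label{eq:Mmin}
M_1=\frac{4B_1'}{3\rho_1},\qquad M_2=\frac{4\big(B_2'+\frac43GB_1'\big)}{3\rho_2}.
\end{equation}
With this choice, \eqref{eq:rates} is Theorem 3.1 of \cite{gkmr}, with $K+1$ in place of $K$ and with the following two repairs.

First, \cite{gkmr} prints $\frac43G$ where \eqref{eq:Mmin} has $\frac43GB_1'$. The printed pair satisfies \eqref{eq:M} exactly when $G=0$ or $B_1'\le1$, and then Theorem~\ref{thm:main} gives the printed constants. This covers all error-compensated methods of \cite{gkmr}, since they have $B_1'=0$. The original proof also relies on \eqref{eq:M}, and without it the conclusion can fail (Appendix~\ref{sec:counterM}). The only methods there with $GB_1'>0$ are {\tt VR-DIANA} and {\tt D-LSVRG-DIANA}. Both have $G=2$ and $B_1'\le B_2'+2$, so the repair increases $M_2$ by a factor of at most $11/3$ and preserves their complexities.

Second, the proof in \cite{gkmr} takes $\bar x^K$ to be the average and applies Jensen's inequality, which Assumption~\ref{as:qc} does not provide. For nonconvex $f$ the bound for the average can fail (Appendix~\ref{sec:counterJ}). The random output, also used in \cite{sk}, keeps the theorem valid for the whole class.

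When $N=0$, no special output is needed. Keeping only the last term of the sum in \eqref{eq:main} gives
\begin{equation}\label{eq:last}
\EE\big[f(x^K)-f(x^*)\big]\le(1-\eta)^{K+1}R .
\end{equation}

\clearpage
\appendix

\section{Proofs for Section~\ref{sec:main}}\label{sec:proof}

\subsection{A summation lemma}

\begin{lemma}\label{lem:sum}
If $u_k\ge0$ and $\EE u_{k+1}\le(1-\rho)\EE u_k+\EE b_k$ for all $k\ge0$, with $u_0$ deterministic, then
\[
(\rho-\eta)\,\Sm[u_k]\le u_0+\Sm[b_k].
\]
\end{lemma}

\begin{proof}
Since $(1-\eta)w_0=1$ and $(1-\eta)w_{k+1}=w_k$,
\[
(1-\eta)\Sm[u_k]\le u_0+\Sm[u_{k+1}]\le u_0+(1-\rho)\Sm[u_k]+\Sm[b_k].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Translate so that $x^*=0$.

\medskip\noindent\textbf{Step 1: the distance.} Inequality \eqref{eq:qc} at $x^k$, and \eqref{eq:smooth} at $y=x^k-2e^k$ together with $f(y)\ge f(x^*)$, give
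\[
2\langle\nabla f(x^k),x^k\rangle\ge2r_k+\mu\|x^k\|^2,\qquad 2\langle\nabla f(x^k),e^k\rangle\le r_k+2L\|e^k\|^2 .
\]
Subtract, and use $\|x^k\|^2\ge\frac12\|\tx^k\|^2-\|e^k\|^2$ and $\mu\le L$:
\begin{equation}\label{eq:geom}
2\langle\nabla f(x^k),\tx^k\rangle\ge r_k+\frac\mu2\|\tx^k\|^2-3L\|e^k\|^2 .
\end{equation}
Squaring \eqref{eq:virtual} and using \eqref{eq:unbiased} and \eqref{eq:geom}, we get
\[
\EE\|\tx^{k+1}\|^2\le\Big(1-\frac{\gamma\mu}2\Big)\EE\|\tx^k\|^2+\gamma\,\EE\Big[\gamma\|g^k\|^2+3L\|e^k\|^2-r_k\Big].
\]
Lemma~\ref{lem:sum} with $\rho=\gamma\mu/2\ge\eta$ has a nonnegative left-hand side, so it yields \eqref{eq:master}:
\[
\Sm[r_k]\le\|x^0\|^2/\gamma+\gamma\,\Sm\big[\|g^k\|^2\big]+3L\,\Sm\big[\|e^k\|^2\big].
\]

\noindent\textbf{Step 2: the variances.} Since $\rho_j-\eta\ge\frac34\rho_j$, Lemma~\ref{lem:sum} turns \eqref{eq:sigma1} and \eqref{eq:sigma2} into
\begin{align*}
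\tfrac34\rho_1\Sm[\sigma_{1,k}^2]&\le\sigma_{1,0}^2+2C_1\Sm[r_k]+G\rho_1\Sm[\sigma_{2,k}^2]+D_2W_K,\\
\tfrac34\rho_2\Sm[\sigma_{2,k}^2]&\le\sigma_{2,0}^2+2C_2\Sm[r_k].
\end{align*}
Apply $\Sm$ to \eqref{eq:moment}, and add $M_1$ times the first line and $M_2$ times the second. By \eqref{eq:M}, both sums $\Sm[\sigma_{j,k}^2]$ can be dropped:
\begin{equation}\label{eq:gain}
\Sm\big[\|g^k\|^2\big]\le2(A'+C_1M_1+C_2M_2)\Sm[r_k]+M_1\sigma_{1,0}^2+M_2\sigma_{2,0}^2+(D_1'+M_1D_2)W_K .
\end{equation}

\noindent\textbf{Step 3: adding up.} Insert \eqref{eq:gain} and \eqref{eq:error} into \eqref{eq:master}. By the stepsize condition,
\[
\Sm[r_k]\le\big(\tfrac12+\tfrac14\big)\Sm[r_k]+\tfrac14(R+NW_K),
\]
which is \eqref{eq:main}. Next, $\EE[f(\bar x^K)-f(x^*)]\le\Sm[r_k]/W_K$, with equality for the random output and by Jensen's inequality for the average. Now \eqref{eq:rates} follows from $W_K\ge\max\{w_K,K+1\}$.\qed

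\section{{\tt SGD} with Compression or Delayed Updates}\label{sec:errors}

We verify \eqref{eq:error} in the two settings of \cite{gkmr}, with a single lemma for both.

\medskip\noindent\textbf{Compression.} Here $v_i^k=\cC(e_i^k+\gamma g_i^k)$, where $\cC$ uses fresh randomness and satisfies $\EE\|\cC(x)-x\|^2\le(1-\delta)\|x\|^2$ for some $\delta\in(0,1]$ and all $x$. Put $\bar g_i^k=\EE_kg_i^k$. As in \cite[Assumption 3.3]{gkmr}, suppose that, with nonnegative constants,
\begin{align}
\frac1n\sum_{i=1}^n\|\bar g_i^k\|^2&\le2Ar_k+B_1\sigma_{1,k}^2+B_2\sigma_{2,k}^2+D_1,\label{eq:localmean}\\
\frac1n\sum_{i=1}^n\EE_k\|g_i^k-\bar g_i^k\|^2&\le2\widetilde Ar_k+\widetilde B_1\sigma_{1,k}^2+\widetilde B_2\sigma_{2,k}^2+\widetilde D_1 .\label{eq:localvar}
\end{align}
Set $\tau=1/\delta$, $\hat A=2\tau A+\widetilde A$, $\hat B_j=2\tau B_j+\widetilde B_j$ and $\hat D=2\tau D_1+\widetilde D_1$.

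\medskip\noindent\textbf{Delays.} Here $\tau\ge1$ is an integer, $v_i^k=\gamma g_i^{k-\tau}$ for $k\ge\tau$, and $v_i^k=0$ for $k<\tau$. Set $\hat A=A'+L\tau$, $\hat B_j=B_j'$ and $\hat D=D_1'$.

\begin{lemma}\label{lem:errors}
In either setting, let Assumptions~\ref{as:qc} and~\ref{as:smooth} and relations \eqref{eq:unbiased}--\eqref{eq:sigma2} hold with $\rho_1,\rho_2>0$. Define $\hat M_1,\hat M_2$ by \eqref{eq:Mmin} with $\hat B_j$ in place of $B_j'$. If
\begin{equation}\label{eq:step}
4\mu\tau\gamma\le1\qquad\text{and}\qquad64L\tau\gamma^2\big(\hat A+C_1\hat M_1+C_2\hat M_2\big)\le1,
\end{equation}
then \eqref{eq:error} holds with $F_j=8L\tau\gamma^2\hat M_j$ and $D_3=8L\tau\gamma(\hat D+\hat M_1D_2)$.
\end{lemma}

\begin{proof}
It suffices to find random variables $q_k$ with
\begin{equation}\label{eq:q}
\EE_kq_k\le2\hat Ar_k+\hat B_1\sigma_{1,k}^2+\hat B_2\sigma_{2,k}^2+\hat D,\qquad 3\,\Sm\big[\|e^k\|^2\big]\le8\tau\gamma^2\,\Sm[q_k].
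\end{equation}
Indeed, Step 2 used nothing about $\|g^k\|^2$ except \eqref{eq:moment}, so \eqref{eq:gain} holds for $q_k$ with hatted constants. Hence
\[
3L\,\Sm\big[\|e^k\|^2\big]\le8L\tau\gamma^2\Big(2(\hat A+C_1\hat M_1+C_2\hat M_2)\Sm[r_k]+\hat M_1\sigma_{1,0}^2+\hat M_2\sigma_{2,0}^2+(\hat D+\hat M_1D_2)W_K\Big),
\]
and \eqref{eq:step} gives \eqref{eq:error}. In constructing $q_k$ we use $\eta\le\gamma\mu/2\le1/(8\tau)$.

\emph{Compression.} Take $q_k=\frac1n\sum_i\big(\frac2\delta\|\bar g_i^k\|^2+\|g_i^k-\bar g_i^k\|^2\big)$. The first part of \eqref{eq:q} follows from \eqref{eq:localmean} and \eqref{eq:localvar}. By convexity, $\|a+b\|^2\le\|a\|^2/(1-\frac\delta2)+\frac2\delta\|b\|^2$. Since also $1-\delta\le(1-\frac\delta2)^2$,
\begin{align*}
\EE_k\|e_i^{k+1}\|^2&\le(1-\delta)\Big(\|e_i^k+\gamma\bar g_i^k\|^2+\gamma^2\EE_k\|g_i^k-\bar g_i^k\|^2\Big)\\
&\le\Big(1-\frac\delta2\Big)\|e_i^k\|^2+\gamma^2\Big(\frac2\delta\|\bar g_i^k\|^2+\EE_k\|g_i^k-\bar g_i^k\|^2\Big).
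\end{align*}
Apply Lemma~\ref{lem:sum} to $u_k=\frac1n\sum_i\|e_i^k\|^2\ge\|e^k\|^2$ with $\rho=\delta/2$, $b_k=\gamma^2q_k$ and $u_0=0$. As $\rho-\eta\ge3/(8\tau)$, this gives the second part of \eqref{eq:q}.

\emph{Delays.} Take $q_k=\tau\|\nabla f(x^k)\|^2+\|g^k\|^2$. Inequality \eqref{eq:smooth} at $y=x^k-\nabla f(x^k)/L$ gives $\|\nabla f(x^k)\|^2\le2Lr_k$, which with \eqref{eq:moment} proves the first part of \eqref{eq:q}. We have $e^k=\gamma\sum_{j\in J_k}g^j$, where $J_k=\{j\ge0:k-\tau\le j<k\}$. The martingale differences $g^j-\nabla f(x^j)$ are orthogonal, so
\[
\EE\|e^k\|^2\le2\gamma^2\,\EE\Big\|\sum_{j\in J_k}\nabla f(x^j)\Big\|^2+2\gamma^2\sum_{j\in J_k}\EE\|g^j-\nabla f(x^j)\|^2\le2\gamma^2\sum_{j\in J_k}\EE q_j .
\]
Each $j$ belongs to $\tau$ of the sets $J_k$, and for those $k$ we have $w_k\le(1-\eta)^{-\tau}w_j\le w_j/(1-\eta\tau)\le\frac43w_j$. Summing with the weights $w_k$ gives the second part of \eqref{eq:q}.
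\end{proof}

A term-by-term comparison shows that \eqref{eq:step} admits every stepsize allowed by Lemmas G.1 and H.1 of \cite{gkmr}, and that our $F_1,F_2$ are no larger than theirs. The factors $(1-\rho_j)^{-1}$ in those lemmas disappear. Our $D_3$ can exceed theirs, by a factor of at most $16/9$ for compression and $8/3$ for delays. This affects only absolute constants in the resulting complexities.

\section{A Special Case: {\tt EC-LSVRG-DIANA}}\label{sec:special}

Let $f_i=\frac1m\sum_{j=1}^mf_{ij}$ with every $f_{ij}$ convex and $L$-smooth. Let $\cQ$ be a random operator with $\EE\cQ(x)=x$ and $\EE\|\cQ(x)\|^2\le(1+\omega)\|x\|^2$. The method {\tt EC-LSVRG-DIANA} \cite{gkmr} is the compressed scheme of Appendix~\ref{sec:errors} with
\begin{gather*}
\hat g_i^k=\nabla f_{il}(x^k)-\nabla f_{il}(y_i^k)+\nabla f_i(y_i^k),\qquad g_i^k=\hat g_i^k-h_i^k+h^k,\\
h_i^{k+1}=h_i^k+\alpha\cQ(\hat g_i^k-h_i^k),\qquad h^k=\frac1n\sum_{i=1}^nh_i^k .
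\end{gather*}
Each worker draws $l$ uniformly from $\{1,\dots,m\}$. It sets $y_i^{k+1}=x^k$ with probability $p\in(0,1]$, and $y_i^{k+1}=y_i^k$ otherwise. All draws are fresh. Define
\[
\sigma_{1,k}^2=\frac1n\sum_i\|h_i^k-\nabla f_i(x^*)\|^2,\qquad\sigma_{2,k}^2=\frac1{nm}\sum_{i,j}\|\nabla f_{ij}(y_i^k)-\nabla f_{ij}(x^*)\|^2 .
\]

\begin{corollary}
Let Assumption~\ref{as:qc} hold, $0<\alpha\le1/(1+\omega)$ and $\gamma\le\delta/(48L)$. Then \eqref{eq:rates} and \eqref{eq:last} hold with $\eta=\min\{\gamma\mu/2,\alpha/4,p/4\}$, $N=0$ and
\[
R\le\frac4\gamma\|x^0-x^*\|^2+\frac{4\gamma}\delta\Big(\frac{\sigma_{1,0}^2}\alpha+\frac{6\sigma_{2,0}^2}p\Big).
\]
In particular, if $\mu>0$, $p=1/m$, and $\alpha,\gamma$ take their largest allowed values, then $\cO\big((\omega+m+\frac L{\delta\mu})\log\frac R\varepsilon\big)$ iterations give expected suboptimality at most $\varepsilon$.
\end{corollary}

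\begin{proof}
The one-step estimates are the usual ones \cite{horvath,lsvrg,gkmr}; we derive them for completeness. A convex $L$-smooth function $\phi$ satisfies $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L(\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle)$ \cite[Theorem 2.1.5]{nesterov}. Averaging this over the $f_{ij}$ gives
\begin{equation}\label{eq:coco}
\frac1{nm}\sum_{i,j}\|\nabla f_{ij}(x^k)-\nabla f_{ij}(x^*)\|^2\le2Lr_k .
\end{equation}
Hence \eqref{eq:sigma2} holds with $\rho_2=p$ and $C_2=Lp$.

Put $z_i=\hat g_i^k-\nabla f_i(x^*)$ and $s_i=h_i^k-\nabla f_i(x^*)$. The vector $z_i$ is $\nabla f_{il}(x^k)-\nabla f_{il}(x^*)$ minus the centered version of $\nabla f_{il}(y_i^k)-\nabla f_{il}(x^*)$. Centering does not increase a second moment, so
\begin{equation}\label{eq:z}
\frac1n\sum_i\EE_k\|z_i\|^2\le4Lr_k+2\sigma_{2,k}^2 .
\end{equation}
We have $\EE_kz_i=\nabla f_i(x^k)-\nabla f_i(x^*)$ and
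\[
g^k=\frac1n\sum_iz_i,\qquad g_i^k-\bar g_i^k=z_i-\EE_kz_i,\qquad\bar g_i^k=\EE_kz_i-\Big(s_i-\frac1n\sum_{t=1}^ns_t\Big).
\]
Thus \eqref{eq:unbiased} holds. By \eqref{eq:coco} and \eqref{eq:z}, so do \eqref{eq:moment}, \eqref{eq:localmean} and \eqref{eq:localvar}, with $A'=A=\widetilde A=2L$, $B_2'=B_1=\widetilde B_2=2$, and their other constants zero. Finally, $\alpha(1+\omega)\le1$ gives
\[
\EE_k\|s_i+\alpha\cQ(z_i-s_i)\|^2\le\EE_k\big[\|s_i\|^2+2\alpha\langle s_i,z_i-s_i\rangle+\alpha\|z_i-s_i\|^2\big]=(1-\alpha)\|s_i\|^2+\alpha\EE_k\|z_i\|^2 .
\]
By \eqref{eq:z}, inequality \eqref{eq:sigma1} follows with $\rho_1=\alpha$, $C_1=2L\alpha$, $G=2$ and $D_2=0$.

For these constants,
\[
\hat A\le\frac{6L}\delta,\qquad\hat M_1=\frac{16}{3\alpha\delta},\qquad\hat M_2\le\frac{152}{9p\delta},\qquad\hat A+C_1\hat M_1+C_2\hat M_2\le\frac{36L}\delta .
\]
So $\gamma\le\delta/(48L)$ implies \eqref{eq:step}, and Lemma~\ref{lem:errors} gives \eqref{eq:error} with $F_j\le\gamma\hat M_j/6$ and $D_3=0$. Apply Theorem~\ref{thm:main} with $M_1=0$ and $M_2=8/(3p)$. Its stepsize condition reads $\gamma\le3/(56L)$, which holds.
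\end{proof}

\section{Counterexamples to the Literal Statement}\label{sec:counter}

Both examples have $n=1$ and $v_1^k=\gamma g^k$. Then $e^k=0$, and \eqref{eq:error} holds with $F_1=F_2=D_3=0$. Constants that are not mentioned are zero. The \emph{printed bound} is that of \cite[Theorem 3.1]{gkmr}, namely \eqref{eq:rates} with $K$ in place of $K+1$, $M_1=4B_1'/(3\rho_1)$ and $M_2=4(B_2'+\frac43G)/(3\rho_2)$.

\subsection{The constant $M_2$}\label{sec:counterM}

Let $f(x)=x^2/2$ on $\R$, $\mu\in\{0,1\}$, $x^0=0$ and $\gamma=1/4$. Use exact gradients, except that $g^1=x^1\pm48$ with a fair random sign. Let $\sigma_{2,0}^2=\sigma_{1,1}^2=1$, and let all other $\sigma_{j,k}^2$ vanish. Assumption~\ref{as:key} and the stepsize condition hold with
\[
A'=1,\qquad B_1'=48^2,\qquad G=2,\qquad\rho_1=\rho_2=\tfrac12 .
\]
The printed $M_2$ is $64/9$, so the printed bound at $K=2$ is at most $4\gamma M_2=64/9$. However, the first three iterates are $0$, $0$ and $\mp12$, and $w_2/W_2\ge1/3$. For either output, the expected suboptimality is therefore at least $8>64/9$.

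\subsection{Averaging without convexity}\label{sec:counterJ}

For $\epsilon\in[0,1]$ define on $\R^2$
\[
f_\epsilon(s,t)=\frac{s^2t^2}{s^2+t^2}+\epsilon(s^2+t^2),\qquad f_\epsilon(0,0)=0 .
\]
This function is homogeneous of degree two and smooth away from the origin. Its gradient is therefore continuous and its Hessian is bounded off the origin, so it is $L$-smooth with one $L$ for all $\epsilon\in[0,1]$. Euler's identity $\langle\nabla f_\epsilon(x),x\rangle=2f_\epsilon(x)$ shows that Assumption~\ref{as:qc} holds with $x^*=0$ and $\mu=0$ whenever $\epsilon>0$.

Fix $K\ge2$. Take $x^0=(1,0)$, $\gamma=1/(4L)$ and
\[
g^k=\nabla f_\epsilon(x^k)+\gamma^{-1}\xi_k\,(1,-1),
\]
where the $\xi_k$ are independent, equal $+1$ and $-1$ with probability $1/(2K)$ each, and vanish otherwise. Assumption~\ref{as:key} holds with $A'=L$, $D_1'=2/(\gamma^2K)$, $\rho_1=\rho_2=1$ and $\sigma_{j,k}=0$. The printed bound equals $48L/K$.

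First let $\epsilon=0$, so that the gradient vanishes on both axes. For $1\le j\le K$, consider the event that $\xi_{j-1}=1$ and the others among $\xi_0,\dots,\xi_{K-1}$ vanish. These events are disjoint, and each has probability $\frac1{2K}(1-\frac1K)^{K-1}\ge\frac1{6K}$. On the $j$-th event, the first $j$ iterates equal $(1,0)$ and the rest, up to $x^K$, equal $(0,1)$. The average is then $\bar x^K=(\theta_j,1-\theta_j)$ with $\theta_j=j/(K+1)$. Hence
\[
\EE f_0(\bar x^K)\ge\frac1{6K}\sum_{j=1}^K\theta_j^2(1-\theta_j)^2\longrightarrow\frac1{180}\qquad(K\to\infty).
\]
Choose $K$ with $\EE f_0(\bar x^K)>48L/K$. For this $K$, the expectation $\EE f_\epsilon(\bar x^K)$ is a finite sum of continuous functions of $\epsilon$. The strict inequality therefore persists for small $\epsilon>0$, where all the assumptions hold.

\end{document}
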